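\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\bcirc{{\rm bcirc}}
\def\diag{{\rm diag}}
\def\wt{{\rm wt}}
\def\fm#1{\mathcal{#1}}
\def\m#1{\boldsymbol{#1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{The Conditioning of Randomly Reshaped Matrices under the t-product, with Applications to Block Kaczmarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
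Test problems for tensor Kaczmarz methods can be made by reshaping a matrix $\m M$ with $n=N_2N_3$ columns into an $N_1\times N_2\times N_3$ tensor. We ask how much of the conditioning of $\m M$ survives. We answer this for a uniformly random column order and every tube length $N_3\ge 2$, provided that $N_2$ exceeds a fixed power of $\log n$. Suppose that $\m M$ has unit columns and $\|\m M\|_2^2\le\Gamma$, where $2\le\Gamma\le N_3$. With high probability, the singular values of the tensor on the complement of the constants lie between $\sqrt{N_3-1}-\sqrt{\Gamma-1}$ and $\sqrt{N_3-1}+\sqrt{\Gamma-1}$, up to a small error. Both endpoints are optimal for integer $\Gamma$, and $\m M$ may be singular. When $N_3$ is large compared with $\Gamma$, the condition number of the tensor is essentially determined by the single number $\|\m M\one\|_2^2/n$. If the columns also receive random signs, the bounds hold on the whole space. Under the same assumptions we obtain a convergence rate for the tensor greedy double block extended Kaczmarz (TGDBEK) method that does not involve the smallest singular value of $\m M$. We also obtain a sparse unitary transform after which a matrix system has a row paving with no logarithmic loss.
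\end{abstract}

\section{Introduction}\label{sec:intro}

We consider tensor linear systems
\begin{align}\label{eq:system}
\fm A*\fm X=\fm B,\qquad \fm A\in\R^{N_1\times N_2\times N_3},\quad \fm X\in\R^{N_2\times K\times N_3},
\end{align}
where $*$ is the t-product of Kilmer and Martin \cite{KM} and $\fm A$ is a \emph{reshaped matrix}. This means that the $n=N_2N_3$ fibers $\fm A_{:,j,k}$ are the columns of a given matrix $\m M\in\R^{N_1\times n}$, taken in some order.

Ma and Molitor \cite{MM} carried the randomized Kaczmarz method over to t-product systems. Mabiala and Tondji \cite{MT} recently proposed the TGDBEK method for the inconsistent case, and their sparse test problems are five reshaped SuiteSparse matrices. One of these, \texttt{nos5}, has a condition number of order $10^4$. After it is reshaped to $468\times39\times12$, TGDBEK solves the system in $44$ iterations. This prompts a question that we have not found in the literature: \emph{what does a reshaped tensor remember of the conditioning of its matrix?} For a specially chosen column order it can remember everything (Fact~2 below). We determine what happens for almost every order.

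In the matrix setting, the nearest problem is row paving. Needell and Tropp \cite{NT} showed that block Kaczmarz is fast when the rows are split into a few well-conditioned blocks. For $n$ unit rows and squared spectral norm $\Gamma$, a random partition achieves this with $O(\Gamma\log n)$ blocks if the rows are incoherent. Marcus, Spielman and Srivastava \cite{MSS} proved that some partition into $r$ blocks has all block norms at most $(\sqrt r+\sqrt\Gamma)/\sqrt r$. That partition depends on the matrix; see \cite{Kat} for recent algorithmic work.

Special cases of our question are known in graph theory. If $\m M=[\m I\ \cdots\ \m I]$ and the order is random, the sum of the frontal slices of $\fm A$ is the biadjacency matrix of a random biregular multigraph. For fixed degrees, the extreme nontrivial singular values are given by the theorems of Friedman \cite{Fri,Bor} and of Brito, Dumitriu and Harris \cite{BDH}. The strong convergence theorems of \cite{BC,CGTV} extend Friedman's theorem to polynomials in permutation matrices whose coefficients act on a separate space. In our problem the permutation acts on the same space as an arbitrary matrix $\m M^\top\m M$, which may be dense and whose norm may grow with $n$. For bounded matrices in that position, freeness over the diagonal \cite{ACDGM,Imb} describes the bulk of the spectrum, but this does not control a condition number. Matrix concentration inequalities, including the sharp ones of \cite{BvH}, do control extreme singular values once random signs are added. Their error terms contain powers of $\log n$, so they give no useful lower bound when $N_3$ is bounded.

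Our main result, Theorem~\ref{thm:main}, is a two-sided bound with no logarithmic factor. It holds uniformly in the tube length, from $N_3=2$ up to $N_3$ exponential in a small power of $N_2$. Suppose that $\m M$ has unit columns, $\|\m M\|_2^2\le\Gamma$, $2\le\Gamma\le N_3$ and $N_2\ge(\varepsilon^{-1}\log n)^C$. Then, with high probability over the column order,
\begin{align}\label{eq:intro}
\Bigl|\,\frac{\|\fm A*\fm X\|_F^2}{\|\fm X\|_F^2}-(N_3+\Gamma-2)\Bigr|\le 2(1+\varepsilon)\sqrt{(N_3-1)(\Gamma-1)}
\end{align}
for every nonzero $\fm X$ whose lateral slices have mean zero. Thus the Ramanujan bounds known for $[\m I\ \cdots\ \m I]$ hold for every matrix with unit columns and the same norm. Theorem~\ref{thm:kappa} adds the constant direction. For $N_3\ge 25\Gamma$ and $\m M\one\neq\m 0$ it gives
\begin{align*}
\kappa(\fm A)=\Bigl(1+O\bigl(\sqrt{\Gamma/N_3}\bigr)\Bigr)\max\{\rho^{1/2},\rho^{-1/2}\},\qquad \rho=\|\m M\one\|_2^2/n .
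\end{align*}

The proof borrows several ideas. Passing to a non-backtracking matrix by an Ihara--Bass identity, and estimating the Frobenius norm of one of its powers, follow \cite{BBK}. Sums over self-avoiding or tangle-free walks come from \cite{Mas,Bor}. A second moment replaces high traces, for a different problem, in \cite{BCG}. Graph sums are estimated with a theorem of Mingo and Speicher \cite{MS}. We add two steps. The tangle-free walks are assembled into an approximate inverse whose error is small in Frobenius norm. Also, the dimension in the bound of \cite{MS} is replaced by a squared Frobenius norm, which makes the estimates uniform in $N_3$.

Section~\ref{sec:prelim} fixes notation and collects the tools. Section~\ref{sec:main} defines the random reshaping and proves the bounds. Section~\ref{sec:examples} treats sharpness and the applications to Kaczmarz methods, and Section~\ref{sec:concl} lists open questions.

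\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Tensors are written in calligraphic letters, and matrices and vectors in bold. We put $[m]=\{1,\dots,m\}$ and $(n)_s=n(n-1)\cdots(n-s+1)$. The all-ones vector is $\one$, and $\preceq$ is the positive semidefinite order. Throughout, $N_3\ge2$ and
\begin{align*}
n=N_2N_3,\qquad q=N_3-1,\qquad \nu=n/q,\qquad\text{so that } N_2\le\nu\le n .
\end{align*}
We identify $[n]$ with $[N_2]\times[N_3]$ and call its elements \emph{slots}. The $N_3$ slots $(j,k)$ with the same $j$ form a \emph{group}. They hold the fibers of the lateral slice $\fm A_{:,j,:}$.

For $\fm X\in\R^{N_2\times K\times N_3}$, let $\overline{\fm X}$ be the tensor obtained by replacing each entry by the mean of its lateral slice. We call $\fm X$ \emph{mean-free} if $\overline{\fm X}=\fm O$.

\subsection{Tensor preliminaries}

\begin{definition}[t-product \cite{KM}]
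The frontal slices of $\fm A*\fm X$ are
\[
(\fm A*\fm X)_{:,:,k}=\sum_{l=1}^{N_3}\fm A_{:,:,k-l+1}\,\fm X_{:,:,l},
\]
with the third index read modulo $N_3$. The block circulant matrix of this map is $\bcirc(\fm A)$. The transpose $\fm A^\top$ and the pseudoinverse $\fm A^\dagger$ are the tensors with block circulant matrices $\bcirc(\fm A)^\top$ and $\bcirc(\fm A)^\dagger$.
\end{definition}

We write $\sigma_{\max}(\fm A)$ and $\sigma_{\min}(\fm A)$ for the maximum and minimum of $\|\fm A*\fm X\|_F$ over $\|\fm X\|_F=1$, and $\kappa(\fm A)$ for their ratio. The same notation is used for matrices. For an $N_3$-th root of unity $\omega$, the \emph{Fourier slice} of $\fm A$ is $\widehat{\m A}_\omega=\sum_k\omega^{k-1}\fm A_{:,:,k}$.

\medskip\noindent
\textbf{Fact 1.} \cite{KM} The Fourier slices of $\fm A*\fm X$ are $\widehat{\m A}_\omega\widehat{\m X}_\omega$, and $\|\fm X\|_F^2=N_3^{-1}\sum_\omega\|\widehat{\m X}_\omega\|_F^2$.

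\medskip
Let $\m U_\omega\in\mathbb C^{n\times N_2}$ have the entry $\omega^{k-1}$ in position $((j,k),j)$ and zeros elsewhere. Then $\m U_\omega^*\m U_\omega=N_3\m I$, and $\m U_\omega^*\one=\m 0$ for $\omega\ne1$. We put
\begin{align*}
\m W_\omega=\m U_\omega\m U_\omega^*-\m I .
\end{align*}
The $(a,a')$ entry of $\m W_\omega$ has modulus one if $a$ and $a'$ are distinct slots of one group, and is zero otherwise.

\medskip\noindent
\textbf{Fact 2.} If $\fm A_{:,j,k}=\m M_{:,(j,k)}$, then $\widehat{\m A}_\omega=\m M\m U_\omega$, and hence $\kappa(\fm A)\le\kappa(\m M)$. Equality holds when the frontal slices are copies of one matrix placed in disjoint sets of rows.

\subsection{Graph sums}

Graphs may have multiple edges. For a graph $F=(V,E)$ and a real symmetric $n\times n$ matrix $\m T$, put
\begin{align*}
t(F)=\sum_{\phi:V\to[n]}\ \prod_{xy\in E}\m T_{\phi(x)\phi(y)} .
\end{align*}
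This quantity is multiplicative over connected components. The \emph{bridge tree} of a connected graph is obtained by contracting its two-edge-connected components.

\medskip\noindent
\textbf{Fact 3.} \cite[Theorem~6]{MS} Let each oriented edge $e$ of a connected graph carry its own $n\times n$ matrix $\m T_e$. If the bridge tree has $\lambda\ge2$ leaves, the corresponding sum has modulus at most $n^{\lambda/2}\prod_e\|\m T_e\|_2$.

\medskip\noindent
\textbf{Fact 4.} (M\"obius inversion.) For a partition $\sigma$ of $V$, let $F/\sigma$ be the graph obtained by merging each block into one vertex. The part of $t(F)$ that comes from injective maps $\phi$ equals $\sum_\sigma\mu(\sigma)\,t(F/\sigma)$, where $\mu(\sigma)=\prod_{S\in\sigma}(-1)^{|S|-1}(|S|-1)!$. The sum of $|\mu(\sigma)|$ over the partitions of a $j$-element set is $j!$.

\begin{lemma}[Dimension-free graph bound]\label{lem:graph}
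Suppose that $\|\m T\|_2\le1$ and $\|\m T\|_F^2\le\nu$. Let $F$ be a connected graph with $v$ vertices, no loops and all degrees at least two. Then $|t(F)|\le\nu^{\max\{1,\,v/4\}}$.
\end{lemma}

\begin{proof}
If $F$ has no bridge, mark two distinct edges and put $\lambda=2$. Otherwise let $\lambda$ be the number of leaves of the bridge tree. A leaf component cannot be a single vertex, because that vertex would have degree one. Hence $\lambda\le v/2$, and we can mark one edge inside each leaf component.

Write $\m T=\m O\,\diag(\m f)\,\m O^\top$ with $\m O$ orthogonal, so that $\|\m f\|_2^2\le\nu$. Subdivide each marked edge by a new vertex, and put $\m O$ and $\m O^\top$ on the two halves. Attach to the new vertex a pendant edge carrying $\m f\one^\top/n$. Summing over the pendant vertex and the new vertex restores $\m T$, so the graph sum is unchanged. The leaves of the new bridge tree are exactly the $\lambda$ pendant vertices. Since $\|\m f\one^\top/n\|_2\le\sqrt{\nu/n}$, Fact~3 gives $|t(F)|\le\nu^{\lambda/2}$.
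\end{proof}

\section{The random reshaping}\label{sec:main}

Algorithm~1 describes the two models. The plain model only reorders the columns. The signed model also changes their signs.

\begin{center}
\begin{tabular*}{0.95\textwidth}{l}
\toprule
{\bf Algorithm 1:} Random reshaping\\
\midrule
\quad {\bf Input}: $\m M\in\R^{N_1\times n}$ and a factorization $n=N_2N_3$.\\
\quad Draw a uniformly random $n\times n$ permutation matrix $\m\Pi$.\\
\quad In the signed model, multiply the columns of $\m\Pi$ by independent uniform signs.\\
\quad {\bf Output}: the tensor $\fm A$ with $\fm A_{:,j,k}=(\m M\m\Pi)_{:,(j,k)}$.\\
\bottomrule
\end{tabular*}
\end{center}

Let $\m H$ be the matrix $\m M^\top\m M$ with its diagonal set to zero. By Fact~2,
\begin{align}\label{eq:gram}
\widehat{\m A}_\omega^*\widehat{\m A}_\omega=\diag\bigl(\|\fm A_{:,j,:}\|_F^2\bigr)_{j\in[N_2]}+\m U_\omega^*\m\Pi^\top\m H\m\Pi\m U_\omega .
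\end{align}
Theorem~\ref{thm:main} bounds the last term. It rests on two lemmas. The first is deterministic and reduces the problem to the eigenvalues of a non-backtracking matrix. The second locates those eigenvalues.

\begin{lemma}[An Ihara--Bass inequality]\label{lem:ihara}
Let $\m S$ be symmetric with $-\alpha\m I\preceq\m S\preceq\gamma\m I$, where $\alpha,\gamma>0$. Let $0<\tau<1/\max\{\alpha,\gamma\}$. If $\m I-z\m S\m W_\omega$ is invertible for all $z\in[-\tau,\tau]$, then
\begin{align*}
\bigl\|\m U_\omega^*\m S\m U_\omega-(\gamma-\alpha)\m I\bigr\|_2\le\frac1\tau+\tau q\alpha\gamma .
\end{align*}
\end{lemma}

\begin{proof}
We drop the index $\omega$. For $|z|\le\tau$ the matrix $\m I+z\m S$ is positive definite. We have $\m I-z\m S\m W=\m I+z\m S-z\m S\m U\m U^*$ and $z(\m I+z\m S)^{-1}\m S=\m I-(\m I+z\m S)^{-1}$. Therefore
\begin{align*}
\det(\m I-z\m S\m W)=\det(\m I+z\m S)\,\det\bigl(\m U^*(\m I+z\m S)^{-1}\m U-q\m I\bigr).
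\end{align*}
The Hermitian matrix in the last determinant equals $\m I$ at $z=0$ and is never singular on $[-\tau,\tau]$. It is therefore positive definite on this interval.

For $x\in[-\alpha,\gamma]$,
\begin{align*}
(1+zx)\bigl(1+z(\gamma-\alpha)-zx\bigr)-(1-z\alpha)(1+z\gamma)=z^2(x+\alpha)(\gamma-x)\ge0 .
\end{align*}
Hence $(1-z\alpha)(1+z\gamma)(\m I+z\m S)^{-1}\preceq(1+z(\gamma-\alpha))\m I-z\m S$. Compressing by $\m U$ gives
\begin{align*}
q(1-z\alpha)(1+z\gamma)\m I\preceq(q+1)\bigl(1+z(\gamma-\alpha)\bigr)\m I-z\m U^*\m S\m U .
\end{align*}
This rearranges to $z\bigl(\m U^*\m S\m U-(\gamma-\alpha)\m I\bigr)\preceq(1+z^2q\alpha\gamma)\m I$. Now take $z=\pm\tau$.
\end{proof}

\begin{lemma}[The non-backtracking spectral radius]\label{lem:radius}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $N_2\ge(\varepsilon^{-1}\log n)^C$. Let $\m T$ be a real symmetric $n\times n$ matrix with zero diagonal and $\|\m T\|_2\le1$, whose rows have squared norm at most $1/q$. In the plain model assume also that $\m T\one=\m 0$. Then, with probability at least $1-n^{-1/4}$, the matrix $\m I-z\m\Pi^\top\m T\m\Pi\m W_\omega$ is invertible for all $\omega$ and all $|z|\le e^{-\varepsilon}$.
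\end{lemma}

\begin{proof}
Put $L=\lceil2\varepsilon^{-1}\log n\rceil$ and $m=4L+3$. Since $\varepsilon^{-1}\log n\ge2\log2>1$, we can choose $C$ so that
\begin{align}\label{eq:large}
m^{2400}\le N_2\le\nu\le n .
\end{align}
Note that $\|\m T\|_F^2\le\nu$ and that all entries of $\m T$ have modulus at most $q^{-1/2}$. Fix $\omega$, and write $\m T'=\m\Pi^\top\m T\m\Pi$, $\m W=\m W_\omega$ and $\m B=\m T'\m W$.

\medskip\noindent\emph{Step 1: walks.}
A \emph{walk} of length $\ell\le L$ is a sequence of slots $w=(a_0,\dots,a_{2\ell})$ in which consecutive slots are distinct and $a_{2i-1},a_{2i}$ lie in one group for $1\le i\le\ell$. Its \emph{links} are the $\ell$ pairs $a_{2i}a_{2i+1}$. For a set $\mathsf W$ of walks of length $\ell$, put
\begin{align*}
\m B[\mathsf W]=\sum_{w\in\mathsf W}\Bigl(\prod_{i=0}^{\ell-1}\m T'_{a_{2i}a_{2i+1}}\m W_{a_{2i+1}a_{2i+2}}\Bigr)\m e_{a_0}\m e_{a_{2\ell}}^\top .
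\end{align*}
The set of all walks of length $\ell$ gives $\m B^\ell$.

Let $\ell\ge1$. The expansion of $\E\|\m B[\mathsf W]\|_F^2$ runs over pairs $w,w'\in\mathsf W$ with the same first slot and the same last slot. For such a pair, let $F$ be the graph whose vertices are the $s$ visited slots and whose edges are the $2\ell$ links. Here $s\le m-1$, so $(n)_s\ge n^s/2$. The entries of $\m W$ contribute a deterministic factor of modulus one.

In the plain model, Fact~4 shows that the product of the entries of $\m T'$ has expectation $(n)_s^{-1}\sum_\sigma\mu(\sigma)t(F/\sigma)$. In the signed model the expectation is the same if all degrees of $F$ are even, and is zero otherwise.

Call $\sigma$ \emph{admissible} if $F/\sigma$ has no loop and no vertex of degree one. A loop makes $t(F/\sigma)$ vanish because $\m T$ has zero diagonal. A vertex of degree one makes it vanish when $\m T\one=\m 0$, and cannot occur when all degrees of $F$ are even. In both models, therefore,
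\begin{align}\label{eq:moment}
\E\|\m B[\mathsf W]\|_F^2\le\sum_{(w,w')}\ \sum_{\sigma\text{ admissible}}2n^{-s}\,|\mu(\sigma)|\,|t(F/\sigma)| .
\end{align}

\medskip\noindent\emph{Step 2: diagrams.}
Consider a triple $(w,w',\sigma)$ in \eqref{eq:moment}. A \emph{cluster} is the set of slots that make up one connected component of $F/\sigma$. Form a bipartite graph $G$ whose vertices are the visited groups and the clusters. Each visited slot is an edge of $G$, joining its group to its cluster.

The sequences $w$ and $w'$ are then non-backtracking paths in $G$ from the group of $a_0$ to the cluster of $a_{2\ell}$, and together they cover $G$. The \emph{diagram} of the triple is the isomorphism class of $G$ together with these two paths.

The graph $G$ is connected, and only the two end vertices of the paths can have degree one. If there are $g$ groups and $r$ clusters, its cycle rank is $c=s-g-r+1$. Call a vertex of degree at least three a \emph{branch vertex}, and call a slot \emph{special} if it is incident to one. From $\sum_x(\deg x-2)=2c-2$ we get
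\begin{align}\label{eq:branch}
\sum_{x\text{ branch}}(\deg x-2)\le2c,\qquad\sum_{x\text{ branch}}\deg x\le6c .
\end{align}
In particular there are at most $6c$ special slots. Let $b$ be the total number of times that $w$ and $w'$ pass through a branch vertex between two consecutive slots.

We also need the following count of connected bipartite graphs with fewer than $m$ edges and at most two vertices of degree one:
\begin{align}\label{eq:graphs}
\text{at most $m^{6c+5}$ of them have cycle rank $c$.}
\end{align}
Indeed, a spanning tree has at most $2c+2$ leaves. It can be grown from one vertex by attaching $2c+2$ paths, possibly empty, with at most $m^2$ choices for each. There are at most $m^{2c}$ choices for the remaining edges, and two ways to name the sides.

\medskip\noindent\emph{Step 3: the weight of a diagram.}
Let $\wt$ be the total contribution to \eqref{eq:moment} of all triples with a given diagram. We claim that
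\begin{align}
\wt&\le2m^{6c}\,q\,\nu^{(1-c)/2}\qquad\text{if }c\ge1,\label{eq:w1}\\
\wt&\le2m^{6c}\,n\,\nu^{-c/2},\label{eq:w2}\\
\wt&\le2m^{6c}\,n^{12c+1}\,\nu^{-c}\,q^{-b/4}.\label{eq:w3}
\end{align}

A group vertex of degree $d$ and its edges can be labelled by an actual group and actual slots in at most $N_2(N_3)_d\le nq^{d-1}=\nu q^d$ ways. The diagram thus has at most $\nu^gq^s$ labellings.

Every visited slot, except possibly the common last one, lies on a link. So at most one component of $F/\sigma$ is a single vertex, and its cluster has one slot. It follows that $\sigma$ merges slots only inside clusters of size at least three. These contain at most $6c$ slots, so for each labelling the sum of $|\mu(\sigma)|$ is at most $m^{6c}$. Since $n=\nu q$,
\begin{align}\label{eq:w0}
\wt\le2m^{6c}\,\nu^{g-s}\max_\sigma|t(F/\sigma)| .
\end{align}

A single-vertex component contributes $n=q\nu$ to $t(F/\sigma)$. By Lemma~\ref{lem:graph}, any other cluster with $d$ slots contributes at most $\nu^{\max\{1,d/4\}}$. Thus $|t(F/\sigma)|\le q\nu^{r+h}$, where $h$ is the sum of $(d-4)/4$ over the clusters with $d\ge5$. Therefore $\wt\le2m^{6c}q\nu^{1-c+h}$. A cluster with $d$ slots has degree $d$ in $G$. By \eqref{eq:branch}, $h=0$ if $c=0$, and $h\le(2c-2)/4$ if $c\ge1$. This proves \eqref{eq:w1} and \eqref{eq:w2}.

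For \eqref{eq:w3}, consider the clusters that contain a special slot. They have at most $12c$ slots in total, since a cluster that is not a branch vertex has at most two. Each passage through a branch vertex is preceded by a special slot $a_i$ with $i<2\ell$, and each such position $i$ belongs to a link. These clusters therefore contain at least $b/2$ links. Bounding each entry by $q^{-1/2}$, we see that together they contribute at most $n^{12c}q^{-b/4}$. The remaining clusters have at most two slots each and contribute at most $q\nu^r$. Now \eqref{eq:w0} gives \eqref{eq:w3}.

\medskip\noindent\emph{Step 4: short tubes, $q\le n^{1/12}$.}
For a single walk $w$, define $G(w)$ as in Step~2, using as clusters the components of the graph of its own links. Call $w$ \emph{tangle-free} if $G(w)$ has cycle rank at most one.

Suppose that a graph is built in the same way from a larger set of slots, with every link of $w$ inside a cluster. It then contains a copy of $G(w)$ in which some vertices may be identified. Its cycle rank is therefore at least that of $G(w)$. Consequently, initial segments of tangle-free walks are tangle-free, and a walk that is not tangle-free occurs only in diagrams with $c\ge2$.

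Let $\mathsf T_\ell$ be the set of tangle-free walks of length $\ell$. Let $\mathsf E_\ell$ be the set of walks of length $\ell$ that are not tangle-free but extend a walk in $\mathsf T_{\ell-1}$. Then $\m B[\mathsf T_0]=\m I$ and $\m B[\mathsf T_{\ell-1}]\m B=\m B[\mathsf T_\ell]+\m B[\mathsf E_\ell]$. Telescoping gives
\begin{align}\label{eq:inverse}
\Bigl(\sum_{\ell=0}^{L-1}z^\ell\m B[\mathsf T_\ell]\Bigr)(\m I-z\m B)=\m I-z^L\m B[\mathsf T_L]-\sum_{\ell=1}^Lz^\ell\m B[\mathsf E_\ell].
\end{align}
Hence $\m I-z\m B$ is invertible for all $|z|\le e^{-\varepsilon}$ as soon as
\begin{align*}
\Xi:=n^{-2}\|\m B[\mathsf T_L]\|_F+\sum_{\ell=1}^L\|\m B[\mathsf E_\ell]\|_F<1 .
\end{align*}

To count the relevant diagrams, let the \emph{pattern} of a walk record which of its positions hold equal slots. In a connected graph with at most one cycle, there are at most three non-backtracking paths with given end vertices and given length. Indeed, such a path either uses no edge of the cycle, or goes to the cycle, follows it in one of two directions and leaves it for good. By \eqref{eq:graphs}, the walks in $\mathsf T_\ell$ have at most $2m^{11}\cdot3m^2\le m^{14}$ patterns. The walks in $\mathsf E_\ell$ then have at most $m^{16}$.

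Now fix $G$, the first edge and the pattern of a path. The next edge is forced if the pattern says that it is a repetition, or if the current vertex has degree two. Otherwise it is a special slot that this path uses for the first time, and this happens at most $6c$ times. So pairs of walks in $\mathsf T_\ell$, or in $\mathsf E_\ell$, produce at most
\[
m^{32}\cdot m^{6c+5}\cdot m^{12c+1}=m^{18c+38}
\]
diagrams of cycle rank $c$. By \eqref{eq:large}, \eqref{eq:w1} and \eqref{eq:w2},
\begin{align*}
\E\|\m B[\mathsf E_\ell]\|_F^2&\le2qm^{38}\sum_{c\ge2}m^{24c}\nu^{(1-c)/2}\le4qm^{86}\nu^{-1/2},\\
\E\|\m B[\mathsf T_L]\|_F^2&\le2nm^{38}\sum_{c\ge0}m^{24c}\nu^{-c/2}\le4nm^{38}.
\end{align*}
Thus $\mathbb P(\Xi\ge1)\le\E\,\Xi^2\le4(L+1)^2qm^{86}\nu^{-1/2}\le qm^{88}\nu^{-1/2}$. There are $N_3\le2q$ values of $\omega$. The total failure probability is at most
\[
2m^{88}q^{5/2}n^{-1/2}\le2m^{88}n^{-7/24}\le n^{-1/4}.
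\]

\medskip\noindent\emph{Step 5: long tubes, $q>n^{1/12}$.}
Here we use all walks of length $L$. Given $G$, the two paths are determined by their first edge and their $b$ choices at branch vertices. Hence at most $m^{6c+b+6}$ diagrams have given values of $c$ and $b$.

For $b\le1152c$ we use \eqref{eq:w2}. For $b>1152c$ we use \eqref{eq:w3}, together with $n^{12c}\le q^{144c}\le q^{b/8}$. This gives
\begin{align*}
\E\|\m B^L\|_F^2\le2nm^7\sum_{c\ge0}\Bigl(\frac{m^{1164}}{\sqrt\nu}\Bigr)^c+2nm^6\sum_{c\ge0}\Bigl(\frac{m^{12}}{\nu}\Bigr)^c\sum_{b\ge0}\Bigl(\frac m{q^{1/8}}\Bigr)^b\le12nm^7,
\end{align*}
because all three ratios are at most $1/2$ by \eqref{eq:large}. If $\m I-z\m B$ is singular for some $|z|\le e^{-\varepsilon}$, then $\|\m B^L\|_F\ge e^{\varepsilon L}\ge n^2$. By Markov's inequality and a union bound over $\omega$, the total failure probability is at most $12m^7n^{-2}\le n^{-1/4}$.
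\end{proof}

\begin{theorem}[Ramanujan bound for reshaped matrices]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N_3\ge2$, $0<\varepsilon\le1/2$ and $N_2\ge(\varepsilon^{-1}\log n)^C$. Let $\m M\in\R^{N_1\times n}$, and choose $\alpha,\gamma>0$ such that the off-diagonal part $\m H$ of $\m M^\top\m M$ satisfies
\begin{align*}
-\alpha\m I\preceq\m H\preceq\gamma\m I,\qquad\frac1{N_3-1}\le\frac\gamma\alpha\le N_3-1 .
\end{align*}
Then, with probability at least $1-n^{-1/4}$, the tensor $\fm A$ of Algorithm~1 satisfies
\begin{align}\label{eq:main}
\Bigl|\,\|\fm A*\fm X\|_F^2-\sum_{j=1}^{N_2}\bigl(\|\fm A_{:,j,:}\|_F^2+\gamma-\alpha\bigr)\|\fm X_{j,:,:}\|_F^2\Bigr|\le2(1+\varepsilon)\sqrt{(N_3-1)\alpha\gamma}\;\|\fm X\|_F^2
\end{align}
for all mean-free $\fm X$ in the plain model, and for all $\fm X$ in the signed model.
\end{theorem}

\begin{proof}
The matrix $(\m H+\alpha\m I)(\gamma\m I-\m H)$ is positive semidefinite, and $\m H$ has zero diagonal. Reading off the diagonal shows that every row of $\m H$ has squared norm at most $\alpha\gamma$. Also $\max\{\alpha,\gamma\}\le\sqrt{q\alpha\gamma}$.

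In the signed model, Lemma~\ref{lem:radius} therefore applies to $\m T=\m H/\sqrt{q\alpha\gamma}$. Lemma~\ref{lem:ihara}, with $\m S=\m\Pi^\top\m H\m\Pi$ and $\tau=e^{-\varepsilon}/\sqrt{q\alpha\gamma}$, gives
\begin{align}\label{eq:slice}
\bigl\|\m U_\omega^*\m\Pi^\top\m H\m\Pi\m U_\omega-(\gamma-\alpha)\m I\bigr\|_2\le2\cosh(\varepsilon)\sqrt{q\alpha\gamma}\qquad\text{for all }\omega .
\end{align}
Since $\cosh\varepsilon\le1+\varepsilon/2$, the claim follows from \eqref{eq:gram} and Fact~1.

In the plain model we first center $\m H$. By enlarging $C$ we may assume that $N_2\ge(32/\varepsilon)^2$. Put
\begin{align*}
\m x=\frac1{n-2}\Bigl(\m H\one-\frac{\one^\top\m H\one}{2n-2}\one\Bigr),\qquad\m H_0=\m H-\m x\one^\top-\one\m x^\top+2\,\diag(\m x).
\end{align*}
Then $\m H_0$ is symmetric with zero diagonal. From $\one^\top\m x=\one^\top\m H\one/(2n-2)$ we get $\m H_0\one=\m 0$. With $\m P=\m I-\one\one^\top/n$, it follows that
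\begin{align}\label{eq:center}
\m H_0=\m P\bigl(\m H+2\,\diag(\m x)\bigr)\m P .
\end{align}
The row bound gives $\|\m H\one\|_\infty\le\sqrt{n\alpha\gamma}$, and so $2\|\m x\|_\infty\le\xi:=8\sqrt{\alpha\gamma/n}$.

The spectrum of $\m H_0$ thus lies in $[-\alpha_0,\gamma_0]$, where $\alpha_0=\alpha+\xi$ and $\gamma_0=\gamma+\xi$. The ratio $\gamma_0/\alpha_0$ is still in $[1/q,q]$, and $\gamma_0-\alpha_0=\gamma-\alpha$. The argument above now proves \eqref{eq:slice} in the plain model for $\m H_0,\alpha_0,\gamma_0$. Moreover, $\sqrt{\alpha\gamma}\le\sqrt q\,\min\{\alpha,\gamma\}$ and $N_3\le 2q$ give
\begin{align*}
\sqrt{\alpha_0\gamma_0}\le\bigl(1+8N_2^{-1/2}\bigr)\sqrt{\alpha\gamma},\qquad N_3\,\xi\le12N_2^{-1/2}\sqrt{q\alpha\gamma}.
\end{align*}

If $\fm X$ is mean-free, the columns of $\m\Pi\m U_\omega\widehat{\m X}_\omega$ are orthogonal to $\one$ for every $\omega$. By \eqref{eq:center}, replacing $\m H_0$ by $\m H$ changes the quadratic form on these columns by at most $N_3\,\xi\,\|\widehat{\m X}_\omega\|_F^2$ in total. Hence \eqref{eq:main} holds with $1+\varepsilon$ replaced by
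\[
(1+\varepsilon/2)\bigl(1+8N_2^{-1/2}\bigr)+6N_2^{-1/2},
\]
which is at most $1+\varepsilon$.
\end{proof}

The choice $\alpha=\gamma=\|\m H\|_2$ is allowed whenever $\m H\ne\m 0$, so the theorem needs no normalization of $\m M$. For unit columns we can take $\alpha=1$ and $\gamma=\Gamma-1$, and every lateral slice has squared norm $N_3$. This gives \eqref{eq:intro}.

\begin{corollary}[Unit columns]\label{cor:unit}
Let $\m M$ have unit columns and $\|\m M\|_2^2\le\Gamma$, where $2\le\Gamma\le N_3$. Let $\varepsilon$ and $N_2$ be as in Theorem~\ref{thm:main}, and put
\begin{align*}
\lambda_\pm=N_3+\Gamma-2\pm2(1+\varepsilon)\sqrt{(N_3-1)(\Gamma-1)} .
\end{align*}
With probability at least $1-n^{-1/4}$, we have $\lambda_-\|\fm X\|_F^2\le\|\fm A*\fm X\|_F^2\le\lambda_+\|\fm X\|_F^2$ for all mean-free $\fm X$ in the plain model, and for all $\fm X$ in the signed model.
\end{corollary}

Reordering the columns does not change $\m M\one$, so the constants must be excluded in the plain model. The next theorem shows that, for long enough tubes, their contribution decouples from the rest.

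\begin{theorem}[The condition number in the plain model]\label{thm:kappa}
Let $\m M$ have unit columns and $\|\m M\|_2^2\le\Gamma$, where $\Gamma\ge2$. Suppose that $\delta:=4\sqrt{\Gamma/N_3}<1$ and $N_2\ge(10\log n)^C$. Put $\rho=\|\m M\one\|_2^2/n$ and
\[
Q(\fm X)=\rho\,\|\overline{\fm X}\|_F^2+\|\fm X-\overline{\fm X}\|_F^2 .
\]
In the plain model, with probability at least $1-n^{-1/4}-18/N_2$,
\begin{align}\label{eq:form}
(1-\delta)N_3\,Q(\fm X)\le\|\fm A*\fm X\|_F^2\le(1+\delta)N_3\,Q(\fm X)\qquad\text{for all }\fm X .
\end{align}
In particular, if $\rho>0$, then
\begin{align*}
\frac{1-\delta}{1+\delta}\le\frac{\kappa(\fm A)^2}{\max\{\rho,1/\rho\}}\le\frac{1+\delta}{1-\delta}.
\end{align*}
\end{theorem}

\begin{proof}
Put $\m y=\m P\m M^\top\m M\one$. Then $\m y\perp\one$ and $\|\m y\|_2^2\le\Gamma\rho n$. We first show that
\begin{align}\label{eq:cross}
\|\m U_1^\top\m\Pi^\top\m y\|_2^2\le2\|\m y\|_2^2
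\end{align}
with probability at least $1-18/N_2$. For this purpose we may scale $\m y$ to unit length, the case $\m y=\m 0$ being trivial. The left side is then $1+\zeta$, where $\zeta=\m y^\top\m\Pi\m W_1\m\Pi^\top\m y$.

Let $p=\sum_iy_i^4\in[0,1]$. The sums of $y_i^2y_j^2$, $y_i^2y_jy_k$ and $y_iy_jy_ky_l$ over distinct indices are $1-p$, $2p-1$ and $3-6p$. The matrix $\m W_1$ has $q$ ones in each row. Sorting the terms of $\zeta^2$ by the number of distinct slots, we obtain
\begin{align*}
\E\zeta^2\le\frac{2nq}{(n)_2}+\frac{4nq^2}{(n)_3}+\frac{3n^2q^2}{(n)_4}\le\frac{18}{N_2}.
\end{align*}
Markov's inequality proves \eqref{eq:cross}.

Assume now \eqref{eq:cross} and the conclusion of Corollary~\ref{cor:unit} with $\varepsilon=1/10$. It suffices to treat $K=1$. Let $u$ be the common value of the entries of $\overline{\fm X}$, and let $\fm X^\circ=\fm X-\overline{\fm X}$. Every frontal slice of $\fm A*\overline{\fm X}$ equals $u\m M\one$, so
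\[
\|\fm A*\overline{\fm X}\|_F^2=N_3\,\rho\,\|\overline{\fm X}\|_F^2 .
\]
Since $\Gamma\le\sqrt{\Gamma N_3}/4$, the corollary gives
\begin{align*}
\bigl|\,\|\fm A*\fm X^\circ\|_F^2-N_3\|\fm X^\circ\|_F^2\bigr|\le2.45\sqrt{\Gamma N_3}\,\|\fm X^\circ\|_F^2 .
\end{align*}
Every frontal slice of $\fm A^\top*\fm A*\overline{\fm X}$ equals $u\,\m U_1^\top\m\Pi^\top\m M^\top\m M\one$. In the inner product with the mean-free tensor $\fm X^\circ$, we may replace $\m M^\top\m M\one$ by $\m y$. Then \eqref{eq:cross} gives
\begin{align*}
2\bigl|\langle\fm A*\overline{\fm X},\fm A*\fm X^\circ\rangle\bigr|\le2\sqrt{2\Gamma N_3\rho}\,\|\overline{\fm X}\|_F\|\fm X^\circ\|_F\le\sqrt{2\Gamma N_3}\,Q(\fm X).
\end{align*}
As $2.45+\sqrt2<4$, this proves \eqref{eq:form}. The eigenvalues of the form $Q$ are $\rho$ and $1$, which gives the last assertion.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:ihara} and~\ref{lem:radius} use the entries of $\m U_\omega$ only through their moduli. The roots of unity may therefore be replaced by the characters of any abelian group of order $N_3$. In particular, the results hold for the t-product of tensors of order $p>3$, with $N_3$ replaced by $N_3\cdots N_p$.
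\end{remark}

\section{Examples and applications}\label{sec:examples}

The examples below are analytic, and we report no computations. The constant $C$ produced by our proof is very large. The theorems therefore describe large matrices in a random column order. They do not certify the five small test tensors of \cite{MT}.

\begin{example}[\textbf{Sharpness}]\label{ex:sharp}
Fix integers $2\le\Gamma\le N_3$, and let $\m M=[\m I\ \cdots\ \m I]$ consist of $\Gamma$ identity blocks. Then $\widehat{\m A}_1$ is the biadjacency matrix of the $(\Gamma,N_3)$-biregular configuration model, with signed edges in the signed model. As $N_2\to\infty$ this graph converges locally to the biregular tree, on which signs do not affect the spectrum. The distribution of the singular values of $\widehat{\m A}_1$ therefore converges to a law with support
\[
\bigl[\sqrt{N_3-1}-\sqrt{\Gamma-1},\ \sqrt{N_3-1}+\sqrt{\Gamma-1}\bigr];
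\]
see \cite{GM,BDH}. So neither bound in Corollary~\ref{cor:unit} can be improved beyond its value at $\varepsilon=0$.

For $\Gamma=2$ in the plain model, $\widehat{\m A}_1^\top\widehat{\m A}_1-N_3\m I$ is the adjacency matrix of a random $N_3$-regular multigraph. The corollary then contains Friedman's theorem \cite{Fri}. If instead $\Gamma>N_3$, then $\m M$ has fewer than $N_2$ rows, and every Fourier slice has a kernel. The condition $\Gamma\le N_3$ is thus needed for a positive lower bound.
\end{example}

\begin{example}[\textbf{Few lateral slices}]
Some lower bound on $N_2$ is also needed. Take $N_1=N_2=1$, $\m M=\one^\top$ and $\Gamma=N_3$ in the signed model. Then $\sigma_{\max}^2(\fm A)/N_3$ is the maximum of the periodogram of a random sign sequence. This maximum grows like $\log N_3$ \cite{DM}, whereas $\lambda_+/N_3\le5$.
\end{example}

\begin{example}[\textbf{Sparse matrices and TGDBEK}]\label{ex:sparse}
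Let $\m M$ have unit columns and at most $\Gamma$ nonzero entries in each row, where $\Gamma\ge2$. The Cauchy--Schwarz inequality in each row gives $\|\m M\|_2^2\le\Gamma$. If $N_3\ge4\Gamma-3$ and $\varepsilon<1/4$, then on the event of Corollary~\ref{cor:unit} the signed reshaping satisfies
\begin{align*}
\kappa(\fm A)^2\le\frac{9+4\varepsilon}{1-4\varepsilon},
\end{align*}
even when $\m M$ is singular.

We now turn such bounds into a rate. TGDBEK \cite{MT} starts from $\fm X^{(0)}=\fm O$ and $\fm Z^{(0)}=\fm B$, and iterates
\begin{align*}
\fm Z^{(k+1)}&=\fm Z^{(k)}-\fm A_{:,U_k,:}*(\fm A_{:,U_k,:})^\dagger*\fm Z^{(k)},\\
\fm X^{(k+1)}&=\fm X^{(k)}+(\fm A_{J_k,:,:})^\dagger*\bigl(\fm B-\fm Z^{(k+1)}-\fm A*\fm X^{(k)}\bigr)_{J_k,:,:}.
\end{align*}
The residuals of the two steps are $\fm A^\top*\fm Z^{(k)}$ and $\fm B-\fm Z^{(k+1)}-\fm A*\fm X^{(k)}$. Each nonzero slice of $\fm A$ is scored by its squared residual norm divided by its own squared Frobenius norm. The sets $U_k$ and $J_k$ collect the slices whose score is at least $\eta$ times the largest one.

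Suppose that $\sigma_{\min}(\fm A)>0$. Put $\fm X_*=\fm A^\dagger*\fm B$ and $\beta=1-\sigma_{\min}^2(\fm A)/(N_3n)$. We claim that, for every $\eta\in(0,1]$,
\begin{align}\label{eq:rate}
\|\fm X^{(k)}-\fm X_*\|_F\le\bigl(1+2k\,\kappa(\fm A)\bigr)\beta^{k/2}\|\fm X_*\|_F .
\end{align}

Let $\fm C$ be $\fm A$ or $\fm A^\top$, and let $\fm E$ lie in the range of $\fm C^\top$. Suppose that $J$ contains an index $i$ that maximizes $\|\fm C_{i,:,:}*\fm E\|_F/\|\fm C_{i,:,:}\|_F$. Since $\|\fm C\|_F^2=n$, the usual greedy estimate reads
\begin{align*}
\|(\fm C_{J,:,:})^\dagger*\fm C_{J,:,:}*\fm E\|_F^2\ge\frac{\|\fm C_{i,:,:}*\fm E\|_F^2}{N_3\|\fm C_{i,:,:}\|_F^2}\ge\frac{\|\fm C*\fm E\|_F^2}{N_3n}\ge(1-\beta)\|\fm E\|_F^2 .
\end{align*}
By induction, $\fm B-\fm Z^{(k)}=\fm A*\fm Y^{(k)}$ for a unique $\fm Y^{(k)}$, and $\fm Y^{(0)}=\fm O$. Apply the estimate with $\fm C=\fm A^\top$ and $\fm E=\fm A*(\fm X_*-\fm Y^{(k)})$. This gives
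\[
\|\fm Y^{(k)}-\fm X_*\|_F\le\kappa(\fm A)\beta^{k/2}\|\fm X_*\|_F .
\]
Applying it with $\fm C=\fm A$ and $\fm E=\fm X^{(k)}-\fm Y^{(k+1)}$ gives $\|\fm X^{(k+1)}-\fm Y^{(k+1)}\|_F\le\sqrt\beta\,\|\fm X^{(k)}-\fm Y^{(k+1)}\|_F$. Hence
\begin{align*}
\|\fm X^{(k+1)}-\fm X_*\|_F\le\sqrt\beta\,\|\fm X^{(k)}-\fm X_*\|_F+2\kappa(\fm A)\beta^{(k+1)/2}\|\fm X_*\|_F,
\end{align*}
and \eqref{eq:rate} follows by induction.

In the signed model, Corollary~\ref{cor:unit} gives $1-\beta\ge\lambda_-/(N_3n)$. In the plain model, Theorem~\ref{thm:kappa} gives $1-\beta\ge(1-\delta)\min\{1,\rho\}/n$. Neither bound involves $\sigma_{\min}(\m M)$.
\end{example}

\begin{example}[\textbf{Row pavings for matrix systems}]\label{ex:paving}
Consider the least-squares problem $\min\|\m C\m x-\m b\|_2$, where $\m C$ has $n=N_2N_3$ unit rows, full column rank and $\|\m C\|_2^2\le\Gamma$. Apply the signed reshaping to $\m M=\m C^\top$, under the assumptions of Corollary~\ref{cor:unit} and with $\lambda_->0$.

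Stack the matrices $N_3^{-1/2}\m U_\omega^*\m\Pi^\top$ into an $n\times n$ matrix $\m V$. This matrix is unitary, has $N_3$ nonzero entries in each row and column, and can be applied to a vector in $O(n\log N_3)$ operations. It is drawn without looking at $\m C$.

The $N_3$ row blocks of $\m V\m C$ are the matrices $N_3^{-1/2}\widehat{\m A}_\omega^*$. With probability at least $1-n^{-1/4}$, all their squared singular values lie in $[\lambda_-/N_3,\lambda_+/N_3]$. On this event, run block Kaczmarz on the equivalent problem $\min\|\m V\m C\m x-\m V\m b\|_2$, choosing the blocks uniformly at random. By \cite[Theorem~1.2]{NT},
\begin{align*}
\E\|\m x^{(k)}-\m x_*\|_2^2\le\Bigl(1-\frac{\sigma_{\min}^2(\m C)}{\lambda_+}\Bigr)^k\|\m x^{(0)}-\m x_*\|_2^2+\frac{\lambda_+}{\lambda_-}\cdot\frac{\|\m C\m x_*-\m b\|_2^2}{\sigma_{\min}^2(\m C)} .
\end{align*}
For an integer $\Gamma\ge2$, the choice $N_3=4\Gamma-3$ and $\varepsilon=1/8$ gives $\lambda_+<10\Gamma$ and $\lambda_+/\lambda_-=19$. This removes both the factor $\log n$ and the incoherence assumption from the random pavings of \cite{NT}. Unlike the partitions of \cite{NT,MSS}, our blocks do not consist of original rows: each new row combines $N_3$ of them.
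\end{example}

\section{Conclusion}\label{sec:concl}

Consider a matrix with unit columns, reshaped in a random column order into a tensor with at least polylogarithmically many lateral slices. Once the tube length exceeds a constant multiple of the squared spectral norm, the tensor is well conditioned away from the constants with high probability. Its full condition number is then governed by $\|\m M\one\|_2^2/n$ alone. In this regime, a difficult matrix need not yield a difficult tensor benchmark. The same effect gives a cheap preprocessing step for block Kaczmarz on matrix systems.

Three questions remain open.
\begin{enumerate}
\item \textbf{The number of lateral slices.} We need $N_2\ge(\varepsilon^{-1}\log n)^C$ with a large $C$. Is $N_2\ge C_\varepsilon\log n$ enough?
\item \textbf{Natural orders.} Fact~2 rules out a bound for all orders. It would be useful to identify the sparse matrices for which the stored order behaves like a random one.
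\item \textbf{Exact bounds.} For which formats does every $\m M$ in Corollary~\ref{cor:unit} admit a signed order satisfying the bounds with $\varepsilon=0$?
\end{enumerate}

\end{document}
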